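# Reversing the Gaussian row comparison for interactive transcripts

Claude

*Autonomous unpublished manuscript*

## Abstract

A party holds $m$ exact Gaussian equations about a uniform signal on $\mathbb S^{d-1}$, where $1\le m\le d-2$. She talks publicly with others, who may know the signal but learn about her rows only from what she says. We prove that the transcript $W$ gives her at most $\frac12\log\binom dm+C\log(d+H(W))$ more nats about the signal than it gives an outsider with $m$ fresh equations. Two messages of $O(d^2\log d)$ bits attain the binomial term up to $O(\log d)$. For messages that are not transcripts, the excess can be nearly all of $H(W)$.

A second comparison gives the cost of solving a split Gaussian system. Suppose two parties hold $m_1,m_2<d$ equations, with $m_1+m_2\ge d$ and $d$ large. The least number of bits that achieves angular accuracy $\epsilon\le1/10$ with probability $2/3$ in $R$ alternating messages of fixed lengths is
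$$\frac{(d-m_1)(d-m_2)}{\lceil R/2\rceil}\log_2\frac1\epsilon+O\Big(d\log\frac1\epsilon+d^2\log d\Big).$$

## 1 Introduction

A participant in a conversation can steer it toward what she does not know. If she holds half the bits of a random string, she can ask for the other half. A listener holding an independent random half finds much of the answer redundant, and gains only half as much as she does. We ask whether exact Gaussian equations allow a similar advantage.

The question comes from the row comparison in [12]. Let $S$ be uniform on $\mathbb S^{d-1}$, and let $A$ consist of $\lfloor d/10\rfloor$ standard Gaussian rows independent of $S$. Let a message $W$ with $H(W)\le d^2$ depend arbitrarily on $(S,A)$. Complete $A$ to $\lfloor d/2\rfloor$ rows by a fresh matrix $A'$, and let $G$ have $\lfloor d/2\rfloor$ fresh rows. Theorem 4.1 of [12] states that, for large $d$,
$$I(S;W\mid G,GS)\le I(S;W\mid A,A',AS,A'S)+Cd.\tag{1}$$
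So an outsider cannot gain much more from $W$ than the owner of the rows. The opposite inequality is false in this generality, because the rows can serve as a one-time pad. We show that it holds for every transcript of a public conversation, and we find its leading constant.

To state the result, let $A$ and $G$ both have $m$ rows, with $1\le m\le d-2$. One party holds $(A,AS)$. The others may know $S$ and anything else that is independent of $A$ given $S$. For the transcript $W$ of any protocol among them, with any number of rounds, Theorem 3.1 gives
$$I(S;W\mid A,AS)\le I(S;W\mid G,GS)+\frac12\log\binom dm+C\log\big(d+H(W)\big).\tag{2}$$
Theorem 4.1 gives a two-message protocol of length $O(d^2\log d)$ whose information difference is at least $\frac12\log\binom dm-C\log d$. Among conversations of polynomial length, the largest advantage of a participant is therefore $\frac12\log\binom dm+O(\log d)$.

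### Interaction, exact equations, and earlier work

The streaming argument in [12] applies (1) to rows that are independent of the learner's entering state. That independence is lost once the same rows are used twice, and (2) takes its place. We use the spherical fiber calculus of [12], together with the inverse-distance method for projections that it takes from Mattila [9].

Public discussion can let its participants agree on a key that is secret from a listener, even a listener with better observations than theirs (Maurer [10]). Inequality (2) concerns a different quantity, the total information about the signal. The property of protocols that we use is that they can be run on mismatched inputs. It also lies behind the inequality between internal and external information of Barak, Braverman, Chen, and Rao [2], and the rectangle inequality of Kaced, Romashchenko, and Vereshchagin [8]. Section 5 uses a pointwise form of the latter. It also uses a spherical variant of the random-simplex proof of the Busemann–Straus and Grinberg section inequality [3, 7]; see [5] for the version for functions.

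Tsitsiklis and Luo [13] proved an $\Omega(d\log(1/\epsilon))$ communication bound for distributed convex optimization. Arjevani and Shamir [1] proved an $\Omega(d^2)$ bound for one round. Their bounds for several rounds restrict the operations of the parties, and they ask for bounds without such a restriction. Dagan, Kur, and Shamir [4] proved a one-way $\Omega(d^2)$ bound for Gaussian null vectors. Vempala, Wang, and Woodruff [14] and Ghadiri et al. [6] study the total bit complexity of linear systems and regression. To our knowledge, neither (2) nor the leading constant in (3) below has appeared before. The protocol attaining (3) is classical iterative refinement [15] with rounded messages.

### The protocol model and the application

**Definition 1.1 (Protocol for a split system).** The signal $S$ is uniform on $\mathbb S^{d-1}$. Party $i$ holds $X_i=(A_i,A_iS)$, where the $A_i$ are standard Gaussian $m_i\times d$ matrices, independent of each other and of $S$.

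The parties write binary messages on a public board. The order of speakers and the message lengths are fixed in advance. Each message is a Borel function of the speaker's data, the board, and shared or private seeds independent of the signal and the rows. At the end, a designated party outputs a unit vector by a rule of the same kind. The protocol has *accuracy* $\epsilon$ if this vector is within angle $\epsilon$ of $S$ with probability at least $2/3$.

For two parties, let $\mathsf C_R$ be the least total length of a protocol with $R$ alternating messages and accuracy $\epsilon\le1/10$. Assume $m_1,m_2<d$ and $m_1+m_2\ge d$. For large $d$, Theorem 6.1 proves
$$\mathsf C_R=\frac{(d-m_1)(d-m_2)}{\lceil R/2\rceil}\log_2\frac1\epsilon+O\Big(d\log\frac1\epsilon+d^2\log d\Big).\tag{3}$$
The first term dominates when both $d-m_i$ are proportional to $d$, $R=o(d)$, and $R\log d=o(\log(1/\epsilon))$. In that range iterative refinement is optimal among all protocols, including its constant. To leading order, a second message saves nothing and a third halves the cost.

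### How the proofs proceed

Section 2 writes the information difference as the expected logarithm of a ratio of projection densities. Section 3 places one potential between these densities. The potential is built by running the protocol with blurred labels at every scale. A symmetry argument removes the distortion caused by blurring without a loss exponential in $d$, which is why the constant is sharp. Section 4 gives the matching example.

Section 5 compares two participants in a square system. Section 6 reduces overdetermined systems to square ones and proves (3). It also combines (2) with a comparison from [12] to treat any number of parties.

## 2 Transcripts and their information difference

Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant that may change between occurrences. We write $\sigma$ for uniform probability on $\mathbb S^{d-1}$, $\gamma_m$ for the law of a standard Gaussian $m\times d$ matrix, and $\mu(h)=\int h\,d\mu$. The volume $\operatorname{vol}(v_1,\dots,v_j)$ is the square root of the Gram determinant. If $Y\ge0$ has mean at most $b$, then $\mathbb E\log Y\le\log b$ and $\Pr\{Y>be^t\}\le e^{-t}$. We use both facts without comment.

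### 2.1 Spherical fibers

Let $1\le m\le d-2$. On pairs $x=(a,y)$ of an $m\times d$ matrix and a label vector, we use the reference measure $dx=\gamma_m(da)\,dy$. For full-rank $a$ and $y$ in the interior of $a\mathbb S^{d-1}$, the fiber $\{u\in\mathbb S^{d-1}:au=y\}$ is a sphere of dimension $k=d-m-1$. Let $r(x)$ be its radius and $\sigma_x$ its uniform probability. Then $\sigma_x$ is the law of $S$ given $aS=y$, and $aS$ has density
$$p(x)=\frac{\Gamma(d/2)}{\pi^{m/2}\Gamma((d-m)/2)}\det(aa^{\mathsf T})^{-1/2}\,r(x)^{k-1};\tag{4}$$
see [12, Section 7.1]. For bounded Borel $h\ge0$, the image of $h\sigma$ has density $p_h(x)=p(x)\sigma_x(h)$.

By [12, Lemmas 2.1 and 2.3], $\log p(A,AS)$ is integrable, and in every dimension $d\ge2$,
$$\sigma(B(s,t))\le t^{d-1}\quad(s\in\mathbb S^{d-1}),\qquad \sigma(B(z,t))\le(2t)^{d-1}\quad(z\in\mathbb R^d).\tag{5}$$
For each full-rank $a$, the variable $r(a,aS)^2$ has the $\mathrm{Beta}(\frac{k+1}2,\frac m2)$ law. Hence
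$$\mathbb E\,r(a,aS)^{-k}=\frac{\mathrm B(1/2,m/2)}{\mathrm B((k+1)/2,m/2)}\le e^{Cd}.\tag{6}$$

We need an extension to several points of the two-point formula in [12, Lemma 7.2].

**Lemma 2.1 (Points on a Gaussian fiber).** Fix $s\in\mathbb S^{d-1}$ and $j\ge1$. Let $A\sim\gamma_m$ and $x=(A,As)$. For Borel $h\ge0$ on $(\mathbb S^{d-1})^j$,
$$\mathbb E\Big[p(x)^j\int h(u)\operatorname{vol}(u_1-s,\dots,u_j-s)^m\,\sigma_x^{\otimes j}(du)\Big]\le(2\pi)^{-mj/2}\,\sigma^{\otimes j}(h).$$

*Proof.* Let $\varphi_\delta$ be the $N(0,\delta^2I_m)$ density. Almost surely $As$ is an interior label. The measures $p(A,y)\sigma_{(A,y)}$ have bounded mass and are weakly continuous in $y$ at such a label. Thus $\varphi_\delta(A(u-s))\sigma(du)$ converges weakly to $p(x)\sigma_x$ as $\delta\downarrow0$.

With $v_i=u_i-s$, Gaussian integration gives
$$\mathbb E\prod_i\varphi_\delta(Av_i)=(2\pi)^{-mj/2}\det\big(\operatorname{Gram}(v)+\delta^2I\big)^{-m/2}\le(2\pi)^{-mj/2}\operatorname{vol}(v)^{-m}.$$
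Fatou's lemma proves the claim for continuous $h$. Both sides are therefore finite Borel measures on a compact metric space, and the inequality extends to Borel $h$. ∎

### 2.2 Messages and transcripts

Let $A\sim\gamma_m$ be independent of $S\sim\sigma$. Let $W$ be countable with $H(W)<\infty$, and draw $G\sim\gamma_m$ independently of $(S,A,W)$. Put $X=(A,AS)$, $X'=(G,GS)$, and
$$J_1(W)=I(S;W\mid X),\qquad J_0(W)=I(S;W\mid X').$$

**Definition 2.2 (Transcript).** The message $W$ is a *transcript for $A$* if there are Borel functions $f_w,g_w$ with values in $[0,1]$ such that
$$\Pr\{W=w\mid S,A\}=f_w(X)g_w(S),\qquad \sum_wf_w(x)g_w(s)\le1\quad\text{for all }x,s.\tag{7}$$

The second condition includes pairs $x=(a,y)$ and $s$ with $y\ne as$.

Every public protocol between the holder of $X$ and parties whose data are generated from $S$ and independent private randomness has this form. Let $f_w(x)$ be the probability that the holder, on input $x$, writes her part of $w$ when the others write theirs. Define $g_w(s)$ in the same way for the others jointly. Then $f_w(x)g_w(s)$ is the law of the conversation on the possibly mismatched inputs $x$ and $s$.

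A transcript for $A$ remains one when fresh rows are appended to $A$, since $f_w$ may ignore them. Write
$$F_w(s)=\mathbb E f_w(A,As),\qquad\lambda_w=F_wg_w,\qquad P_w=\sigma(\lambda_w)=\Pr\{W=w\},$$
and discard values with $P_w=0$.

**Proposition 2.3 (The density ratio).** For a transcript, the following logarithm is integrable, and
$$J_1(W)-J_0(W)=\mathbb E\log\frac{p_{\lambda_W}(X')}{F_W(S)\,p_{g_W}(X)}.\tag{8}$$

*Proof.* We have $J_1=H(W\mid X)-H(W\mid S,A)$ and $J_0=H(W\mid X')-H(W\mid S)$. In this order, the four conditional probabilities of $w$ are
$$\frac{f_w(X)p_{g_w}(X)}{p(X)},\qquad f_w(X)g_w(S),\qquad\frac{p_{\lambda_w}(X')}{p(X')},\qquad F_w(S)g_w(S).$$
Their logarithms at $W$ are integrable because $H(W)<\infty$. The terms $\log p(X)$ and $\log p(X')$ have the same finite mean and cancel. ∎

**Proposition 2.4 (A one-time pad).** For every integer $N\ge2$ there are $N$-valued messages with $J_0(W)=0$ and $J_1(W)$ arbitrarily close to $\log N$.

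*Proof.* Let $U$ be a function of $A$ that is uniform modulo $N$, and set $W=U+\lfloor jS_1\rfloor\bmod N$. Then $W$ is independent of $S$, so $J_0=0$. Also $J_1=H(\lfloor jS_1\rfloor\bmod N\mid X)$. Given $X$, the coordinate $S_1$ almost surely has a density. Its residue therefore tends to the uniform law as $j\to\infty$, and bounded convergence finishes the proof. ∎

## 3 Blurred labels reverse the comparison

**Theorem 3.1 (Reverse comparison).** Let $1\le m\le d-2$, and let $W$ be a transcript for $A\sim\gamma_m$ with $H(W)<\infty$. Then
$$J_1(W)\le J_0(W)+\frac12\log\binom dm+C\log\big(d+H(W)\big).$$

*Proof.* For $v\in\mathbb R^d$ and $t>0$, put
$$K(v)=(2\pi)^{-m/2}|v|^{-m},\qquad e_t(v)=\Big(\frac t{2\pi}\Big)^{m/2}e^{-t|v|^2/2},\qquad c_m=\frac1{2^{m/2}\Gamma(m/2)}\le1.$$
For any interval $I\subset(0,\infty)$, substituting $z=t|v|^2$ gives
$$c_m\int_Ie_t(v)\frac{dt}t=K(v)\Pr\{\chi_m^2\in|v|^2I\}.\tag{9}$$

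#### Choosing the scales and the potential

For each $w$, define
$$\theta_w=c_mP_w^2(2\pi)^{-m/2}e^{-1/2},\qquad\delta_w=2^{-m-1}\theta_w,$$
$$I_w=\Big[\frac1{100},\frac{4m}{\delta_w^2}\Big],\qquad N_w=1+\int_{I_w}\frac{dt}t.$$
Since $\Pr\{0.04\le\chi_m^2\le4m\}\ge1/2$, equation (9) implies
$$K(v)\le2c_m\int_{I_w}e_t(v)\frac{dt}t\qquad(\delta_w\le|v|\le2).\tag{10}$$
For the smaller distances, dyadic shells, (5), and $m\le d-2$ give
$$\int_{|s-u|<\delta_w}K(s-u)\,\sigma(du)\le2^{m+1}\delta_w=\theta_w.\tag{11}$$
Moreover $N_w\le C(d^2+\log(1/P_w))$, so
$$\mathbb E\log N_W\le C\log(d+H(W)).\tag{12}$$

For $u\in\mathbb R^d$, let $b_{t,u}(a,\cdot)$ be the density of $a(u+Z/\sqrt t)$, where $Z\sim N(0,I_d)$. This makes $b_{t,u}$ a positive probability density with respect to $dx$. If $\Pi_a$ is the projection onto the row space of $a$, then
$$b_{t,u}(a,as)=\det(aa^{\mathsf T})^{-1/2}e_t(\Pi_a(s-u))\ge\det(aa^{\mathsf T})^{-1/2}e_t(s-u).\tag{13}$$

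Define the blurred factor $F_{w,t}(u)=\int f_wb_{t,u}\,dx$. It is continuous in $(t,u)$ by Scheffé's lemma. It is positive, because $P_w>0$ and $X$ has a density. With $\rho_w=\lambda_w\sigma$, our potential is
$$\Lambda_w(s)=\theta_w+c_m\int_{I_w}\!\int e_t(s-u)\frac{F_{w,t}(s)}{F_{w,t}(u)}\,\rho_w(du)\frac{dt}t.\tag{14}$$
By compactness it is finite.

#### The potential bounds the fresh density

The ratio in (14) is inverted when $s$ and $u$ are exchanged. The arithmetic–geometric mean inequality therefore gives
$$\frac2{\sqrt{\Lambda_w(s)\Lambda_w(u)}}\le\frac{F_{w,t}(s)}{F_{w,t}(u)\Lambda_w(s)}+\frac{F_{w,t}(u)}{F_{w,t}(s)\Lambda_w(u)}.$$
Integrate this against $c_me_t(s-u)\rho_w(ds)\rho_w(du)\,dt/t$, with $t\in I_w$. By (14), each term on the right contributes at most $P_w$. We now use (10) for distances at least $\delta_w$. For smaller distances we use (11), $\rho_w\le\sigma$, and $\Lambda_w\ge\theta_w$. The result is
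$$\iint\frac{K(s-u)}{\sqrt{\Lambda_w(s)\Lambda_w(u)}}\,\rho_w(ds)\rho_w(du)\le3P_w.\tag{15}$$

Put $h_w=\lambda_w/\sqrt{\Lambda_w}$, and factor
$$\frac{p_{\lambda_W}(X')}{\Lambda_W(S)}=\frac{p_{h_W}(X')}{\sqrt{\Lambda_W(S)}}\cdot\frac{p_{\lambda_W}(X')}{\sqrt{\Lambda_W(S)}\,p_{h_W}(X')}.$$
The fibers have no atoms, so Lemma 2.1 with $j=1$ gives $\mathbb E\,p_{h_w}(G,Gs)\le\int K(s-u)h_w(u)\sigma(du)$. Since $G$ is independent of $(S,W)$, summing (15) over $w$ shows that the first factor has mean at most $3$. The second factor has mean one, because
$$\mathbb E[\Lambda_W(S)^{-1/2}\mid X',W]=p_{h_W}(X')/p_{\lambda_W}(X').$$
Consequently
$$\mathbb E\log\frac{p_{\lambda_W}(X')}{\Lambda_W(S)}\le\log3.\tag{16}$$

#### The actual density bounds the potential

The pair $(X,W)$ has density $f_w(x)p_{g_w}(x)$. We compare it with $f_w(x)q_w(x)$, where
$$q_w(x)=P_wb_{1,0}(x)+\int_{I_w}\!\int\frac{b_{t,u}(x)}{F_{w,t}(u)}\,\rho_w(du)\frac{dt}t.$$
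The definition of $F_{w,t}$ gives $\int f_wq_w\,dx\le N_wP_w$. Hence
$$\mathbb E\frac{q_W(X)}{N_W\,p_{g_W}(X)}\le1.\tag{17}$$
Let $F_w^*(s)=\max\{P_w,\sup_{t\in I_w}F_{w,t}(s)\}$. Since $\theta_w=c_mP_w^2e_1(S)$, applying (13) to both terms of $q_w$ yields
$$\Lambda_W(S)\le c_m\det(AA^{\mathsf T})^{1/2}\,F_W^*(S)\,q_W(X).\tag{18}$$

It remains to replace $F^*_W$ by $F_W$. This is the only step that uses mismatched inputs. For each fixed $t$, the second condition in (7) gives
$$\mathbb E\frac{F_{W,t}(S)}{F_W(S)}\le\iint\sum_wf_w(x)g_w(s)\,b_{t,s}(x)\,dx\,\sigma(ds)\le1.\tag{19}$$
Also $\mathbb E[P_W/F_W(S)]\le\sum_wP_w\sigma(g_w)\le1$.

Set $t_j=e^{j/m}/100$ for $j\ge0$. For $t_j\le t\le t_{j+1}$ we have $b_{t,u}\le2b_{t_j,u}$. The intervals with $j+1\le mN_w$ cover $I_w$. Therefore
$$F_w^*(s)\le2(mN_w)^2\Big(P_w+\sum_{j\ge0}\frac{F_{w,t_j}(s)}{(j+1)^2}\Big).$$
Evaluated at $(W,S)$ and divided by $F_W(S)$, the last parenthesis has mean at most $3$. Thus
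$$\mathbb E\log\frac{F_W^*(S)}{F_W(S)}\le\log6+2\log m+2\,\mathbb E\log N_W.\tag{20}$$

#### Evaluating the constant

Insert (16), (17), (18), and (20) into (8), and use (12). Every logarithm in these bounds has an integrable positive part, so the expectations may be added. We obtain
$$J_1(W)-J_0(W)\le\tfrac12\log\big(c_m^2\,\mathbb E\det(AA^{\mathsf T})\big)+C\log(d+H(W)).$$
Gram–Schmidt writes the determinant as a product of independent variables $\chi^2_d,\dots,\chi^2_{d-m+1}$, so its mean is $d!/(d-m)!$. Stirling's formula gives $c_m^2\le Cm^{2}/m!$. This proves the theorem. ∎

Apply the theorem to the padded matrix $(A;A')$ and use $\binom dm\le2^d$. Together with (1), this gives a two-sided statement.

**Corollary 3.2 (Two-sided replacement).** In the setting of (1), if $W$ is a transcript for $A$ and $H(W)\le d^2$, then for large $d$,
$$\big|I(S;W\mid A,A',AS,A'S)-I(S;W\mid G,GS)\big|\le Cd.$$

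## 4 Two messages attain the binomial constant

The holder can describe her row space and ask for the part of the signal perpendicular to it. The answer suits her better than it suits an outsider, and the difference is a Gaussian determinant.

**Theorem 4.1 (Sharpness).** For $1\le m\le d-2$ there is a two-message protocol between the holder of $X$ and a party who knows $S$, of length $O(d^2\log d)$, such that
$$J_1(W)-J_0(W)\ge\frac12\log\binom dm-C\log d.$$

*Proof.* Put $\delta=d^{-2}$. The holder takes the projection onto the span of her rows and the first coordinate vector. She announces a projection $\Pi$ of rank $m+1$ within $\delta$ of it in operator norm, chosen from a net of size at most $(3/\delta)^{d^2}$. The other party computes $U=(I-\Pi)S$. He announces $\widehat U\in\ker\Pi$ with $|U-\widehat U|\le\delta$, chosen as a function of $(\Pi,U)$ from a net of size at most $(3/\delta)^d$. Let $W=(\Pi,\widehat U)$.

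The chain rule gives $J_1\ge I(S;W)-I(AS;W\mid A)$ and $J_0=I(S;W)-I(GS;W\mid G)$. Writing $h$ for differential entropy, we get
$$J_1-J_0\ge h(AS\mid A,W)-h(GS\mid G,W).\tag{21}$$

We first bound the actual label entropy from below. The message is a function of $(A,U)$, so rotational invariance gives
$$h(AS\mid A,W)\ge h(AS\mid A,U)=\tfrac12\mathbb E\log\det(A\Pi A^{\mathsf T})+h(S_1,\dots,S_m\mid S_{m+2},\dots,S_d).$$
Any $d-1$ coordinates of $S$ have joint entropy
$$\log\frac{\pi^{d/2}}{\Gamma(d/2)}+\mathbb E\log|S_1|\ge\frac{d-1}2\log\frac{2\pi e}d-C\log d.$$
The $d-m-1$ conditioning coordinates have entropy at most $\frac{d-m-1}2\log\frac{2\pi e}d$. Furthermore $A\Pi A^{\mathsf T}\succeq(1-\delta)AA^{\mathsf T}$, and Jensen's inequality gives $\mathbb E\log\chi^2_\nu\ge\log(\nu-2)$ for $\nu\ge3$. It follows that
$$h(AS\mid A,W)\ge\frac12\log\frac{d!}{(d-m)!}+\frac m2\log\frac{2\pi e}d-C\log d.\tag{22}$$

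Next we bound the fresh label entropy from above. Given $\Pi$, the reflection $S\mapsto S-2\Pi S$ preserves $\sigma$ and fixes $U$ and $\widehat U$. The second-moment matrix of $S-\widehat U$ therefore has no cross term between $\Pi S$ and $U-\widehat U$, and is at most $(\Pi+d^{-3}I)/d$. By the Cauchy–Binet formula,
$$\mathbb E\det\big(G(\Pi+d^{-3}I)G^{\mathsf T}\big)\le m!\,(1+d^{-3})^m\sum_{j=0}^m\binom{m+1}{m-j}\binom{d-m-1}jd^{-3j}\le Cd\,m!.$$
The Gaussian maximum-entropy bound for $G(S-\widehat U)$ given $(G,\Pi)$ now gives
$$h(GS\mid G,W)\le\frac12\log m!+\frac m2\log\frac{2\pi e}d+C\log d.$$
Substitute this and (22) into (21). ∎

This example has no auxiliary rows and uses more than $d^2$ bits. We do not determine the best constant in Corollary 3.2.

## 5 Comparing the rows of two participants

We now replace the outsider by a second participant. For the application we need the exact coefficient of the communication, and a bound that holds with high probability. We begin with the geometric input.

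**Lemma 5.1 (A large set spans large simplices).** Let $s$ lie on a $k$-dimensional sphere of radius $r$, where $1\le k<d$. Let $E$ be a Borel subset of normalized measure $v>0$. For independent uniform points $u_1,\dots,u_k$ of $E$,
$$\Pr\{\operatorname{vol}(u_1-s,\dots,u_k-s)>d^{-Cd}r^kv\}\ge\frac1{2d}.$$

*Proof.* Work in the affine hull of the sphere, with origin $s$. Draw $k+1$ points, and consider the $k+1$ volumes obtained by omitting one point. They are almost surely positive. Suppose the largest is $V=\operatorname{vol}(u_1,\dots,u_k)$ and $V\le v_0$.

Write $u_{k+1}=\sum_{j\le k}c_ju_j+z$, with $z$ perpendicular to the first $k$ points. Let $h_j$ be the distance from $u_j$ to the span of the other $k-1$ of them. Replacing $u_j$ by $u_{k+1}$ does not increase the volume, so $c_j^2h_j^2+|z|^2\le h_j^2$.

Thus $u_{k+1}$ lies in the parallelepiped given by $|c_j|\le1$ and $|z|\le\min_jh_j$. This body is determined by the first $k$ points and has surface area at most $(k+1)2^{k+1}V$. The part of the sphere inside it lies on the boundary of its intersection with the solid ball. Surface area is monotone for nested convex bodies, so this part obeys the same area bound.

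The area of $E$ is at least $d^{-d}r^kv$. Summing over the omitted point, all $k+1$ volumes are at most $v_0$ with probability at most $d^22^dd^dv_0/(r^kv)$. This is at most $1/2$ for $v_0=d^{-Cd}r^kv$. Exchangeability of the $k+1\le d$ volumes finishes the proof. ∎

For a two-party transcript, let $\alpha_i$ be the logarithm, evaluated at $S$, of the density of the law of $S$ given $(X_i,W)$ with respect to $\sigma_{X_i}$. Its mean is $I(S;W\mid X_i)$. The next statement allows biased kernels, which will arise from overdetermined systems.

**Proposition 5.2 (Participant comparison).** Let $m_1+m_2=d$ with $m_1,m_2\ge2$, and let $S\sim\sigma$, $A_1$, and $A_2$ be independent. Suppose each $A_i$ has a density with respect to $\gamma_{m_i}$ that depends only on $\ker A_i$ and is at most $e^\Delta$. Consider a protocol with fixed message lengths and no shared seed, in which party $i$ writes $B_i$ bits, and put $B=B_1+B_2$. For every $t\ge1$, with probability at least $1-Ce^{-t}$,
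$$(m_2-1)\alpha_2\le m_1\alpha_1+B_1\log2+\Delta+Cd\big(d\log d+t+\log(1+B)\big).\tag{23}$$
The same holds with the parties exchanged.

*Proof.* Write $\Pr\{W=w\mid X_1,X_2\}=f_w(X_1)f'_w(X_2)$, with the factors constructed after Definition 2.2. Let $F_w(s)$ and $g_w(s)$ be the averages of these two factors over their rows when $S=s$. Put $\phi_w=F_wg_w/P_w$ and $\alpha_0=\log\phi_W(S)$. Then $\sigma(\phi_w)=1$, and
$$e^{\alpha_1}=\frac{g_W(S)}{\sigma_{X_1}(g_W)},\qquad e^{\alpha_2}=\frac{F_W(S)}{\sigma_{X_2}(F_W)}.\tag{24}$$

#### The public information bounds the sum

From (24),
$$e^{\alpha_1+\alpha_2-\alpha_0}=\frac{P_W}{\sigma(F_W)\sigma_{X_1}(g_W)}\cdot\frac{P_W}{\sigma(g_W)\sigma_{X_2}(F_W)}\cdot\frac{\sigma(F_W)\sigma(g_W)}{P_W}.$$
Given $X_1$, the probability of $w$ is $f_w(X_1)\sigma_{X_1}(g_w)$. Since $\mathbb Ef_w(X_1)=\sigma(F_w)$, the first factor has mean at most one. By symmetry, so does the second. The third has mean at most $\sum_w\sigma(F_w)\sigma(g_w)\le1$, as one sees by running the protocol on two independent signals. Outside probability $3e^{-t}$, therefore,
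$$\alpha_1+\alpha_2\le\alpha_0+3t.\tag{25}$$

#### One fiber bounds the public information

The first party's fiber has dimension $k=m_2-1$. Define
$$Z=p(X_1)^k\int\operatorname{vol}(u_1-S,\dots,u_k-S)^{m_1}\prod_{j=1}^k\phi_W(u_j)\,\sigma_{X_1}(du_j).$$
Bound $f_w$ by one and the density of $A_1$ by $e^\Delta$, and apply Lemma 2.1 for each $(s,w)$. This gives
$$\mathbb EZ\le e^\Delta\sum_w\sigma(g_w)\le e^\Delta2^{B_1}.\tag{26}$$
The last inequality holds because, for each of the $2^{B_1}$ possible strings of party 1, the probabilities of party 2's replies sum to one.

To bound $Z$ from below, put $N=B+t$. For $i=0,1$ we have $\mathbb Ee^{-\alpha_i}\le1$. We also have $\mathbb Ee^{\alpha_i}\le2^B$, since $e^{\alpha_0}$ and $e^{\alpha_1}$ are at most the reciprocals of the probability of $W$ and of its conditional probability given $X_1$, respectively. So $|\alpha_0|,|\alpha_1|\le N$ outside probability $4e^{-t}$.

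Given $(X_1,W)$, partition the fiber by the integer parts of the two functions $\log\phi_W$ and $\log(g_W/\sigma_{X_1}(g_W))$. At most $(2N+2)^2$ classes contain a point where both lie in $[-N,N]$. Outside a further probability $e^{-t}$, the class $E$ containing $S$ has posterior mass at least $e^{-t}(2N+2)^{-2}$. In that case
$$v:=\sigma_{X_1}(E)\ge e^{-\alpha_1-1-t}(2N+2)^{-2},\qquad\phi_W\ge e^{\alpha_0-1}\ \text{ on }E.$$
Restrict the integral defining $Z$ to $E^k$. Lemma 5.1 gives
$$Z\ge\frac1{2d}\big(p(X_1)e^{\alpha_0-1}v\big)^k\big(d^{-Cd}r(X_1)^kv\big)^{m_1}.$$

By (6), $r(X_1)^k\ge e^{-Cd-t}$ outside probability $e^{-t}$. For a Gaussian matrix $A$, the matrix $AA^{\mathsf T}$ is independent of $\ker A$. The bias therefore leaves $\mathbb E\det(A_1A_1^{\mathsf T})\le d^d$. Outside another $e^{-t}$, formula (4) gives $\log p(X_1)\ge-Cd\log d-2t$.

Combine these bounds with (26) and $k+m_1=d-1$. With probability at least $1-Ce^{-t}$,
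$$k\alpha_0\le(d-1)\alpha_1+B_1\log2+\Delta+Cd\big(d\log d+t+\log(1+B)\big).$$
Together with (25), this proves (23). ∎

## 6 From row comparisons to bounds on rounds

Throughout this section, $L=\log(1/\epsilon)$.

**Theorem 6.1 (Bits and rounds for two parties).** Let $d$ exceed an absolute constant. Let $m_1,m_2<d$ satisfy $m_1+m_2\ge d$, and put $\kappa_i=d-m_i$. For every $R\ge1$ and $0<\epsilon\le1/10$,
$$\Big|\mathsf C_R-\frac{\kappa_1\kappa_2}{\lceil R/2\rceil}\log_2\frac1\epsilon\Big|\le C(dL+d^2\log d).$$

We use two elementary estimates. A standard Gaussian matrix with at most $d$ rows and $d$ columns has Frobenius norm at most $2d$ with probability at least $1-C/d$. If it is square, its inverse has norm at most $d^3$ with probability at least $1-1/d$. Indeed, the column norms of the inverse are the reciprocals of the distances from each row to the span of the others, and each distance has the law of $|N(0,1)|$. Deleting columns does not decrease the least singular value.

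### 6.1 Reduction to a square system

Revealing the sum of the two kernels leaves a square system, but makes the kernels dependent. Revealing them approximately removes almost all of this dependence.

**Lemma 6.2 (Square reduction).** In the setting of Theorem 6.1, put $\kappa=\kappa_1+\kappa_2\le d$. A protocol of accuracy $\epsilon$ yields a deterministic protocol with the same message lengths for a uniform signal $S'\in\mathbb S^{\kappa-1}$, with the following properties.

- The parties hold $\kappa_2$ and $\kappa_1$ equations, respectively.
- Their matrices are independent of each other and of $S'$. Their densities with respect to Gaussian measure depend only on their kernels and are at most $e^{Cd^2\log d}$.
- The output lies within Euclidean distance $d^2\epsilon$ of $S'$ with probability at least $1/4$.

*Proof.* Let $O$ be a uniform $d\times\kappa$ matrix with orthonormal columns. Independently, let $M=(M_1,M_2)$ be a $\kappa\times\kappa$ matrix, with blocks of $\kappa_1$ and $\kappa_2$ columns, whose density is proportional to
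$$|\det M|^{d-\kappa}\exp(-\|M\|_F^2/2).$$
Then $M^{\mathsf T}M$ has the Wishart law with $d$ degrees of freedom, whose density at $Q$ is proportional to $(\det Q)^{(d-\kappa-1)/2}e^{-\operatorname{tr}Q/2}$ [11, Theorem 3.2.1]. By rotational invariance, $OM$ is a standard Gaussian matrix. We may therefore generate $\ker A_i$ as the range of $OM_i$, and then draw each $A_i$ independently from its conditional law given its kernel.

Write $S=S_\perp+\varrho OS'$, with $S_\perp$ perpendicular to the range of $O$ and $\varrho\ge0$. Given $(O,S_\perp)$, the unit vector $S'$ is uniform and independent of $M$. For fixed $(O,S_\perp)$, party $i$ can simulate $X_i$ from the range of $M_i$ and the class of $S'$ modulo that range. These data are equivalent to $\kappa-\kappa_i$ equations for $S'$.

Partition the space of matrices $M$ into cubes of side $d^{-7}$. Call a cube good if it contains a matrix with $\|M\|_F\le2d$ and $\|M^{-1}\|\le d^3$. With probability at least $1-C/d$, the cube containing $M$ is good and $\varrho\ge d^{-2}$. By averaging, fix such a cube and values of $O$ and $S_\perp$ for which the conditional success probability is at least $1/2$.

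On a good cube, the gradient of the log density has norm at most $Cd^5$, and the diameter is at most $d^{-6}$. The conditional law of $M$ is thus at most twice the uniform law on the cube. Under the uniform law, success has probability at least $1/4$.

Under that law $M_1$ and $M_2$ are independent, and each has density at most $e^{Cd^2\log d}$ with respect to Gaussian measure. Their ranges satisfy the same bound with respect to uniform subspaces. Give party $i$ a matrix drawn from the Gaussian law conditioned to have the range of $M_i$ as its kernel. Simulate the original protocol, and replace its output $\widehat S$ by $O^{\mathsf T}\widehat S/\varrho$. Finally, fix all seeds by averaging. ∎

### 6.2 The lower bound

Let the protocol have length $B=B_1+B_2$. We may assume $\kappa_1,\kappa_2\ge2$, $R\le d$, and $B\le2d^2L$, since otherwise the lower bound in Theorem 6.1 is immediate.

Pass to the system of Lemma 6.2. Apply Proposition 5.2 there, in dimension $\kappa$ and with $t=d$, to every prefix of the conversation. Outside probability $Cde^{-d}$, all prefixes satisfy
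$$(\kappa_1-1)\alpha_2\le\kappa_2\alpha_1+B_1\log2+\Theta,\qquad\Theta=C(d^2\log d+dL),\tag{27}$$
and the inequality with the parties exchanged.

Let $y_j=\max\{0,\alpha_1/\kappa_1,\alpha_2/\kappa_2\}$ after $j$ messages, and put $\zeta=1-1/\min\{\kappa_1,\kappa_2\}$. By (24), a message from party $i$ leaves $\alpha_i$ unchanged. If party $i$ sends message $j$, then (27) or its counterpart gives
$$\zeta y_j\le y_{j-1}+\frac{B_i\log2+\Theta}{\kappa_1\kappa_2}.$$
We have $y_0=0$, and each party speaks at most $\lceil R/2\rceil$ times. Hence
$$\zeta^R\kappa_1\kappa_2\,y_R\le\lceil R/2\rceil B\log2+R\Theta.\tag{28}$$

Suppose party $i$ gives the output. Its fiber has dimension $k=\kappa_i-1$. Condition on $(X_i,W)$ and apply (5) on that fiber. This gives
$$\mathbb E\Big[\mathbf 1_{\rm success}\,e^{-\alpha_i}\Big(\frac{r(X_i)}{2d^2\epsilon}\Big)^k\Big]\le1.$$
By this and (6), outside probability $2e^{-d}$, success implies $\alpha_i\ge kL-Cd\log d$. In turn this implies
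$$\kappa_1\kappa_2\,y_R\ge\zeta\kappa_1\kappa_2L-Cd^2\log d.$$
Success has probability at least $1/4$, so some outcome satisfies both this bound and (28).

Bernoulli's inequality gives $\zeta^{R+1}\kappa_1\kappa_2\ge\kappa_1\kappa_2-(R+1)d$. Dividing by $\lceil R/2\rceil$, we conclude that
$$B\log2\ge\frac{\kappa_1\kappa_2L}{\lceil R/2\rceil}-3dL-2\Theta-Cd^2\log d.$$
This is the lower bound in Theorem 6.1.

### 6.3 Iterative refinement attains the bound

Put $n=\min\{\lceil R/2\rceil,d\}$, $\eta=(\epsilon/2)^{1/n}$, and $\beta=\eta/(32d^5)$.

Party 1 selects $m_1$ columns of $A_1$ with the largest absolute determinant, and reduces her equations so that these columns form the identity. By Cramer's rule, all other entries lie in $[-1,1]$. She keeps $\kappa_2\le m_1$ of the reduced rows and calls them $D$. She knows $DS$, and $DD^{\mathsf T}\succeq I$.

Her first message includes the column set and the $\kappa_1\kappa_2$ remaining entries of $D$, rounded to within $\beta$. This describes a matrix $\widehat D$ with $\|D-\widehat D\|\le d\beta$, at a cost of
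$$\kappa_1\kappa_2\log_2(1/\eta)+O(d^2\log d)\tag{29}$$
bits.

The restriction of $A_2$ to $\ker D$ is a square Gaussian matrix. Split a vector into its components in $\ker D$ and in the row space of $D$. The two elementary estimates then show that $\|(D;A_2)^{-1}\|\le4d^4$ with probability at least $1-C/d$. On this event $\|(\widehat D;A_2)^{-1}\|\le8d^4$. Off it, the messages may be arbitrary.

Start from $s_0=0$, and suppose both parties know $s_j$ with $|S-s_j|\le\eta^j$. Party 1 sends $z_j$, the vector $D(S-s_j)$ with entries rounded to within $\beta\eta^j$. Party 2 solves
$$\widehat Dh=z_j,\qquad A_2h=A_2(S-s_j).$$
The solution satisfies
$$|h-(S-s_j)|\le8d^4\cdot2d\beta\eta^j=\eta^{j+1}/2.$$
He rounds $h$ with error at most $\eta^{j+1}/2$ and adds it to $s_j$ to obtain $s_{j+1}$. He sends the rounded increment unless $j+1=n$.

After $2n-1\le R$ messages, party 2 outputs $s_n/|s_n|$, which is within angle $\epsilon$ of $S$. Each stage costs $O(d\log(d/\eta))$ bits, for a total of $O(dL+d^2\log d)$. If $n<\lceil R/2\rceil$, then $n=d$ and (29) is also of this order. Otherwise (29) supplies the main term. This completes the proof of Theorem 6.1. ∎

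### 6.4 Any number of parties

The reverse comparison also lets the potential of [12] follow a conversation in which the same rows are used many times. We quote two results, both for large $d$ and for matrices with $\lfloor d/4\rfloor$ rows.

- If the rows in $J_1$ consist of $\lfloor d/32\rfloor$ actual rows and otherwise fresh ones, every finite message satisfies $J_0(W)\le J_1(W)+C(d+H(W)/d)$. This is [12, Proposition 5.3], with its logarithmic term absorbed.
- If a unit vector computed from $W$ is within angle $\epsilon\le1/10$ of $S$ with probability at least $2/3$, then $J_0(W)\ge dL/C$ [12, Lemma 8.3 and (129)].

**Corollary 6.3 (Turns on a public board).** Let $d$ be large, and let any number of parties hold $\lfloor d/32\rfloor$ equations each. Suppose a protocol has $\tau$ messages, total length $B$, accuracy $\epsilon\le1/10$, and an output computed from the board alone. Then
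$$\tau\ge\frac{\log(1/\epsilon)}{C(1+B/d^2)}.$$

*Proof.* Fix all seeds by averaging, and let $W_j$ be the board after $j$ messages. Define $J_1$ using the rows of the $j$th speaker, padded by fresh rows. Her message is a function of her data and $W_{j-1}$, so $J_1(W_j)=J_1(W_{j-1})$. The board $W_{j-1}$ may depend on her rows, but it is a transcript for them. The first quoted result and Theorem 3.1 give
$$J_0(W_j)\le J_1(W_{j-1})+C(d+B/d)\le J_0(W_{j-1})+C'(d+B/d).$$
Sum from $J_0(W_0)=0$ and compare with the second quoted result. ∎
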